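# Short Proofs for Supervised Factor-Augmented Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Gao and Tsay (2026) screen a matrix time series by its association with a response, extract factors from the retained block, and regress the response on them. Their main theorem establishes asymptotic normality of the unrestricted and bilinear regression estimators. We give a short proof under the same conditions. The estimated factor is exactly a rotated factor plus projected noise, and consistency of the loading spaces, at any rate, makes this noise negligible in the regression. The rate theory and regression lemmas imported by the original proof are therefore unnecessary. A separate short calculation recovers their convergence theorems for weak loadings, with bounds that are no larger.

**Keywords:** Bilinear regression; Generated regressors; Matrix factor model; Support recovery; Weak loadings

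## 1 Introduction

Standard inference in a regression on estimated factors requires the effect of the first-stage error to be negligible on the scale $T^{-1/2}$. Since Bai and Ng (2006), this has usually been verified by expanding the first-stage estimator and bounding each term. With matrix-valued predictors there are two loading matrices, each estimated with the help of the other, and the expansions become long.

Hou, Gao and Tsay (2026), henceforth HGT, study the model
$$
X_t=RF_tC^\top+E_t,\qquad y_{t+h}=\alpha_0^\top F_t\beta_0+\varepsilon_{t+h},\qquad t=1,\dots,T. \tag{1}
$$
Here $X_t$ is $p_1\times p_2$, the latent factor $F_t$ is $k_1\times k_2$, and $k_1,k_2,h$ are fixed. The nonzero rows of the deterministic loadings $R$ and $C$ form unknown sets $\mathcal I_R$ and $\mathcal I_C$. Their sizes are asymptotic to $d_1=p_1^{\delta_1}$ and $d_2=p_2^{\delta_2}$, where $\delta_i\in(0,1]$. Put $N=d_1d_2$.

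The theory in HGT culminates in their Theorem 4, which we take as the main theorem. After the supports have been recovered by screening (their Theorem 3), least squares on the projected factor estimates is asymptotically normal if $\sqrt T=o(N)$. Their proof, the only one we know, imports the loading and factor theory of Yu et al. (2022) and several regression lemmas of Cai et al. (2025). *How much of that theory does the result need?*

It needs very little. For any estimated loadings $\widetilde R,\widetilde C$,
$$
\frac{\widetilde R^\top X_t\widetilde C}{N}
=\frac{\widetilde R^\top R}{d_1}\,F_t\,\frac{C^\top\widetilde C}{d_2}+\frac{\widetilde R^\top E_t\widetilde C}{N}. \tag{2}
$$
If the rotations are read off from this identity, the last term is the entire factor error. On the retained block, the relevant sample moments of $\operatorname{vec}(E_t)/\sqrt N$ are $O_p(T^{-1/2})$ uniformly over all directions, and $o_p(T^{-1/2})$ in the true loading directions. They are thus $o_p(T^{-1/2})$ in any consistently estimated directions, however these depend on the data. Consistency is also easy, because projecting the data can only decrease the noise covariance.

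Several ingredients come from earlier work. Bai and Ng (2020) simplified the theory of vector factor models by changing the rotation, and our rotation is the matrix analogue of one of theirs. Fan and Liao (2022) use the vector form of (2) with weights independent of the noise. Our eigenvector bound is the residual argument of Davis and Kahan (1970). We treat bilinear least squares as a classical minimum-distance problem (Shapiro 1986) and handle its normalization by the rank-one correction of Chen, Xiao and Yang (2021). Ma et al. (2025) study the related regression on $\alpha$-PCA factors. For screening we use the same concentration inequality as HGT, once instead of twice.

The paper makes two contributions. First, it proves the main theorem from three elementary lemmas and that concentration inequality. Second, it obtains HGT's rate theorems and post-screening corollary from the same eigenvector lemma. Their rank-based variant of screening is not considered.

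Section 2 defines the estimators. Section 3 states the results, with the theorems numbered as in HGT, and Section 4 concludes. The proofs follow in the Supplementary Material. **The proof of the main theorem consists of Sections S.1, S.3 and S.5 only.**

We write $\langle A_t\rangle=T^{-1}\sum_{t=1}^TA_t$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The relation $a\lesssim b$ means $a=O_p(b)$, and $K$ is a generic constant. The scalar $f_t$ denotes an arbitrary fixed entry of $F_t$, and $x_t=\operatorname{vec}(F_t)$. Limits are taken as $T,p_1,p_2\to\infty$. Finally,
$$
\kappa_i=p_i/N,\qquad r=p_1p_2/N\ge1 .
$$

## 2 Methodology

### 2.1 Factor Estimation

The $\alpha$-PCA bases $\widehat U,\widehat V$ (Chen and Fan 2023, with $\alpha=0$) consist of the leading $k_1$ and $k_2$ orthonormal eigenvectors of $\langle X_tX_t^\top\rangle$ and $\langle X_t^\top X_t\rangle$. The projected bases $\widetilde U,\widetilde V$ (Yu et al. 2022) are obtained in the same way from
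$$
\widetilde M_R=\langle X_t\widehat V\widehat V^\top X_t^\top\rangle/N,\qquad
\widetilde M_C=\langle X_t^\top\widehat U\widehat U^\top X_t\rangle/N .
$$
Set $\widetilde R=\sqrt{d_1}\,\widetilde U$, $\widetilde C=\sqrt{d_2}\,\widetilde V$ and $\widetilde F_t=\widetilde R^\top X_t\widetilde C/N$. Guided by (2), define
$$
\widetilde H_R=(\widetilde R^\top R/d_1)^{-1},\qquad \widetilde H_C=(\widetilde C^\top C/d_2)^{-1}.
$$
Lemma 2 shows that these inverses exist with probability tending to one. Hats denote the corresponding $\alpha$-PCA quantities.

### 2.2 Sequential Screening and Re-estimation

Let $\widehat s_{ij}=|\langle y_{t+h}X_{t,ij}\rangle|$. Row-first screening selects
$$
\widehat{\mathcal I}_R=\Big\{i:\frac1{p_2}\sum_{j}\widehat s_{ij}>\tau_R\Big\},\qquad
\widehat{\mathcal I}_C=\Big\{j:\frac1{|\widehat{\mathcal I}_R|}\sum_{i\in\widehat{\mathcal I}_R}\widehat s_{ij}>\tau_C\Big\}.
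$$
Column-first screening applies this rule to $X_t^\top$. The superscript "scr" marks quantities computed on the selected block, with $d_1,d_2$ replaced by its dimensions $\widehat p_1,\widehat p_2$.

Unknown factor numbers are estimated on this block. Start from $\widehat k_2=k_{\max}$, a fixed upper bound on $k_1$ and $k_2$. Form $\widetilde M_R$ with $\widehat k_2$ columns in $\widehat V$, and set
$$
\widehat k_1=\operatorname*{argmax}_{j\le k_{\max}}\frac{\lambda_j(\widetilde M_R)}{\lambda_{j+1}(\widetilde M_R)+c\,a_R},\qquad
a_R=\max\{(T\widehat p_1)^{-1/2},(T\widehat p_2)^{-1/2},\widehat p_1^{-1}\}.
$$
Then update $\widehat k_2$ symmetrically, and repeat a fixed number of times.

### 2.3 Regression on the Estimated Factors

Let $\widehat\theta$ be the least-squares coefficient of $y_{t+h}$ on $\operatorname{vec}(\widetilde F_t^{\rm scr})$. Let $(\widehat\alpha,\widehat\beta)$ minimize $\langle(y_{t+h}-\alpha^\top\widetilde F_t^{\rm scr}\beta)^2\rangle$, normalized by $\|\widehat\alpha\|=1$ and $\widehat\alpha_1\ge0$. HGT compute this pair by alternating least squares. Their proof, like ours, concerns the minimizer.

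## 3 Theoretical Results

Call a family of random variables $(\xi_a)$ *summable* if $\max_a\sum_b|\operatorname{Cov}(\xi_a,\xi_b)|\le K$. Since $2|c_ac_b|\le c_a^2+c_b^2$, deterministic weights then satisfy
$$
\operatorname{Var}\Big(\sum_ac_a\xi_a\Big)\le K\sum_ac_a^2. \tag{3}
$$
We list only the consequences of HGT's assumptions that we use. Assumptions 3 and 4 are imposed on both $X_t$ and the transposed model for $X_t^\top$.

**Assumption 1 (Loadings).** $R^\top R/d_1\to I$, $C^\top C/d_2\to I$, $|\mathcal I_R|/d_1\to1$ and $|\mathcal I_C|/d_2\to1$.

**Assumption 2 (Factors).** $\langle F_tF_t^\top\rangle\to_p\Sigma_1$ and $\langle F_t^\top F_t\rangle\to_p\Sigma_2$. Here $\Sigma_i=\Gamma_i\Lambda_i\Gamma_i^\top$, with $\Gamma_i$ orthogonal and $\Lambda_i$ diagonal with positive, strictly decreasing entries.

Eigenvector signs are chosen so that $\Gamma_1^\top R^\top\widetilde R$ and $\Gamma_2^\top C^\top\widetilde C$ have nonnegative diagonals, and likewise for the other estimators. HGT make the corresponding choice in their proof of Theorem 4.

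**Assumption 3 (Errors).**

(a) The family $\{e_{t,ij}\}_{t,i,j}$ is centered and summable.

(b) For each $i$, the family $\{e_{t,ij}e_{t,lj}\}_{t,l,j}$ is summable.

(c) $\mathbb E\langle f_t\,u^\top E_tv\rangle^2\le K/T$ for every coordinate vector $u$ and every unit vector $v$ in the column space of $C$.

**Assumption 4 (Further conditions for projection).**

(a) The bound in Assumption 3(c) holds for all deterministic unit vectors $u,v$.

(b) For each $(i,j)$, both $\{e_{t,ij}e_{t,lm}\}_{t,l,m}$ and $\{e_{t,lj}e_{t,im}\}_{t,l,m}$ are summable.

(c) With $\zeta_{ij}=\sqrt T\langle f_te_{t,ij}\rangle$, we have $\sum_l|\mathbb E\zeta_{ij}\zeta_{lj}|\le K$ for all $i,j$, and $\{\zeta_{ij}\zeta_{lj}\}_{l,j}$ is summable for each $i$.

**Remark 1.** Assumptions 1, 2 and 3(a,b) are contained in HGT's Assumptions 1–4, and Assumption 4 in their Assumptions 7–8. For $\alpha$-PCA, Assumption 3(c) follows from their Assumptions 2 and 6, read with a common exponent $\gamma>2$ as in their proof. Indeed, $\xi_t=f_tu^\top E_tv$ is then centered and stationary, with bounded $\gamma$th moment by Hölder's inequality. Its mixing coefficients satisfy $\sum_n\alpha(n)^{1-2/\gamma}<\infty$. Davydov's inequality $|\operatorname{Cov}(\xi_0,\xi_n)|\le K\alpha(n)^{1-2/\gamma}\|\xi_0\|_{L^\gamma}^2$ therefore makes $(\xi_t)$ summable.

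### 3.1 Estimation under Weak Loadings

In our notation, HGT's first growth condition is
$$
p_2\kappa_1^2+p_1\kappa_2^2\to0. \tag{C1}
$$
Loading bounds are stated for rows. The column bounds follow by exchanging the two modes.

**Theorem 1 ($\alpha$-PCA).** *Under Assumptions 1–3 and (C1), $\widehat H_R\to_p\Gamma_1$ and $\widehat H_C\to_p\Gamma_2$. Moreover:*

(I) $\displaystyle d_1^{-1}\|\widehat R-R\widehat H_R\|_F^2\lesssim \kappa_1/T+\kappa_2^2$.

(II) $\displaystyle \|\widehat F_t-\widehat H_R^{-1}F_t\widehat H_C^{-\top}\|\lesssim \frac{1+r/T}{\sqrt N}+\frac{\kappa_1+\kappa_2}{\sqrt T}$.

**Theorem 2 (Projected estimation).** *Under Assumptions 1–4 and (C1), $\widetilde H_R\to_p\Gamma_1$ and $\widetilde H_C\to_p\Gamma_2$. Moreover:*

(I) $\displaystyle d_1^{-1}\|\widetilde R-R\widetilde H_R\|_F^2\lesssim \frac{\kappa_1}T+\frac1{N^2}+\frac{\kappa_2^2}{T^2}+\frac{r\kappa_2^2}{T^3}$.

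(II) *If $r=O(T)$, then* $\displaystyle \|\widetilde F_t-\widetilde H_R^{-1}F_t\widetilde H_C^{-\top}\|\lesssim \frac1{\sqrt N}+\frac{\kappa_1+\kappa_2}{\sqrt T}$.

**Remark 2.** HGT's Theorems 1 and 2 assert bounds for some asymptotically orthogonal rotations, and both follow from the statements above.

(i) Their $\alpha$-PCA bounds are $r\kappa_1/T+p_1\kappa_2^2$ and $r(\kappa_1+\kappa_2)+r^2/\sqrt N$. These dominate ours because $r\ge1$. Their Condition (C2) is not needed.

(ii) Their projected loading bound has seven terms. The fifth, sixth, first and second are $\kappa_1/T$, $(p_1/d_1)/N^2$, $(p_1/d_1)\kappa_2^2/T^2$ and $r^2\kappa_2^2/T^3$, which dominate our four terms in order. Their factor bound is the same as ours. Their Condition (C3) gives $r^2=o(d_2)$ and $d_2=o(T^2)$, hence $r=o(T)$.

### 3.2 Support Recovery

**Assumption 5 (Screening).**

(a) The $\varepsilon_t$ are i.i.d., centered, of bounded variance, and independent of $\{E_s\}$. Also $\mathbb E(\varepsilon_{t+h}F_t)=0$ and $\mathbb E(e_{t,ij}F_t)=0$.

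(b) The number $\mu_{ij}=\mathbb E\{(\alpha_0^\top F_t\beta_0)(RF_tC^\top)_{ij}\}$ does not depend on $t$, and $|\mu_{ij}|\ge c_0>0$ on $\mathcal I_R\times\mathcal I_C$.

(c) Uniformly in $(i,j)$, the sequence $z_t=y_{t+h}X_{t,ij}-\mathbb E(y_{t+h}X_{t,ij})$ has strong mixing coefficients at most $\exp(-c_0n^{\gamma_1})$ and satisfies $\Pr(|z_t|>x)\le\exp(1-x^{\gamma_2})$. Here $\gamma_1,\gamma_2>0$ and $\gamma_s=(\gamma_1^{-1}+\gamma_2^{-1})^{-1}<1$. For all $M>0$ and $s\ge1$, its truncation $z_t^M=(z_t\wedge M)\vee(-M)$ satisfies $\operatorname{Var}(z_s^M)+2\sum_{t>s}|\operatorname{Cov}(z_s^M,z_t^M)|\le K$.

These conditions follow from HGT's Assumptions 2 and 9–12.

**Theorem 3 (Exact recovery).** *Suppose Assumptions 1 and 5 hold, $\log(p_1p_2)=O(T^{\gamma_s/(2-\gamma_s)})$, and*
$$
\sqrt{\frac{\log(p_1p_2)}T}=o(\tau_R),\quad \tau_R=o\Big(\frac{d_2}{p_2}\Big),\qquad
\sqrt{\frac{\log(d_1p_2)}T}=o(\tau_C),\quad \tau_C=o(1).
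$$
*Then row-first screening satisfies $\Pr(\widehat{\mathcal I}_R=\mathcal I_R,\ \widehat{\mathcal I}_C=\mathcal I_C)\to1$. The transposed statement holds for column-first screening.*

The bound on $\log(p_1p_2)$ is half of HGT's Condition (C4). The other half ensures that such thresholds exist for at least one screening order.

### 3.3 Post-Screening Estimation

**Corollary 1.** *Under Assumptions 1–5 and the conditions of Theorem 3:*

(I) $\displaystyle d_1^{-1}\|\widetilde R^{\rm scr}-R^{\rm scr}\widetilde H_R^{\rm scr}\|_F^2\lesssim\frac1{Td_2}+\frac1{N^2}+\frac1{T^2d_1^2}$.

(II) $\displaystyle \|\widetilde F_t^{\rm scr}-(\widetilde H_R^{\rm scr})^{-1}F_t(\widetilde H_C^{\rm scr})^{-\top}\|\lesssim\frac1{\sqrt N}+\frac1{\sqrt T\min(d_1,d_2)}$.

(III) *For any fixed ridge constant $c>0$,* $\Pr(\widehat k_1=k_1,\ \widehat k_2=k_2)\to1$.

This corresponds to HGT's Corollary 2. Their algorithm also allows $c=0$. We exclude that value in (III) because the assumptions permit $E_t=0$, for which the ratios are undefined.

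### 3.4 Regression Inference

The last assumption is contained in HGT's Assumptions 13–14.

**Assumption 6 (Regression).** $\langle x_tx_t^\top\rangle\to_p\Sigma_F\succ0$ and $\sqrt T\langle x_t\varepsilon_{t+h}\rangle\to_d\mathcal N(0,\Sigma_{F\varepsilon})$.

Define
$$
\Gamma=\Gamma_2\otimes\Gamma_1,\quad
L=(\beta_0\otimes\Gamma_1,\ \Gamma_2\otimes\alpha_0),\quad
\gamma_0=\begin{pmatrix}\Gamma_1^\top\alpha_0\\0\end{pmatrix},\quad
\Theta_0=L^\top\Sigma_FL+\gamma_0\gamma_0^\top .
$$
In HGT's notation $L=G_0^\top\Psi_0$, so the covariance matrices below are theirs.

**Theorem 4 (Main theorem).** *Suppose Assumptions 1–6 and the conditions of Theorem 3 hold, and $\sqrt T=o(N)$. Put $a_T=(\widetilde H_R^{\rm scr})^\top\alpha_0$ and $b_T=(\widetilde H_C^{\rm scr})^\top\beta_0$.*

(I) *The unrestricted estimator satisfies*
$$
\sqrt T(\widehat\theta-b_T\otimes a_T)\to_d\mathcal N\big(0,\ \Gamma^\top\Sigma_F^{-1}\Sigma_{F\varepsilon}\Sigma_F^{-1}\Gamma\big).
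$$

(II) *Suppose also that $R^\top R=|\mathcal I_R|I$, $C^\top C=|\mathcal I_C|I$, $\|\alpha_0\|=1$, $(\Gamma_1^\top\alpha_0)_1>0$ and $\beta_0\neq0$. Then $\Theta_0$ is invertible and*
$$
\sqrt T\begin{pmatrix}\widehat\alpha-a_T\\ \widehat\beta-b_T\end{pmatrix}\to_d
\mathcal N\big(0,\ \Theta_0^{-1}L^\top\Sigma_{F\varepsilon}L\,\Theta_0^{-1}\big).
$$

(III) *Both limits remain valid if $a_T,b_T$ are formed from the particular rotations used in HGT's proof, displayed in (S.7).*

## 4 Conclusion

With the rotations taken from identity (2), asymptotic normality of the unrestricted estimator requires only consistency of the loading spaces. The bilinear estimator requires one crude rate in addition, to match the normalization $\|\widehat\alpha\|=1$. The sharp convergence rates are a separate matter, and they follow from a single eigenvector inequality that covers both estimators.

# Supplementary Material: Proofs

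Let $S_1=(R^\top R/d_1)^{1/2}$ and $S_2=(C^\top C/d_2)^{1/2}$, so that $S_i\to I$. Write $R=\sqrt{d_1}\,US_1$ and $C=\sqrt{d_2}\,VS_2$, where $U,V$ have orthonormal columns. Then
$$
Y_t:=X_t/\sqrt N=UG_tV^\top+W_t,\qquad G_t=S_1F_tS_2,\qquad W_t=E_t/\sqrt N .
$$
Put $w_t=\operatorname{vec}(W_t)$, $Z_f=\langle f_tW_t\rangle$, $\Pi_1=I-UU^\top$ and $\Pi_2=I-VV^\top$. Identity (2) becomes
$$
\widetilde F_t-\widetilde H_R^{-1}F_t\widetilde H_C^{-\top}=\widetilde U^\top W_t\widetilde V, \tag{S.1}
$$
and the same holds with hats.

## S.1 Technical Lemmas

**Lemma 1 (Moments).** *Under Assumptions 1 and 3, for deterministic matrices $A,B$:*

(i) $\|\mathbb Ew_tw_t^\top\|\le K/N$, *and hence* $\mathbb E\|A^\top W_tB\|_F^2\le K\|A\|_F^2\|B\|_F^2/N$.

(ii) $\|Z_fV\|^2\lesssim\kappa_1/T$.

(iii) $\|\langle W_tW_t^\top\rangle A\|\lesssim\kappa_2\|A\|+(\kappa_1\kappa_2/T)^{1/2}\|A\|_F$.

*In particular, $\|\langle W_tW_t^\top\rangle\|\lesssim\kappa_2+(p_2\kappa_1^2/T)^{1/2}$, which tends to zero under (C1).*

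*Proof.* Part (i) is (3) applied to Assumption 3(a). Part (ii) is Assumption 3(c) summed over the $p_1$ rows. For (iii), part (i) gives $\|\mathbb EW_tW_t^\top\|\le K\kappa_2$. For a column $a$ of $A$, the $i$th entry of $\langle W_tW_t^\top\rangle a$ is $(TN)^{-1}\sum_{t,l,j}a_le_{t,ij}e_{t,lj}$. By (3) and Assumption 3(b), its variance is at most $Kp_2\|a\|^2/(TN^2)$. Summing over $i$ and the columns of $A$ proves (iii). ∎

The next lemma treats $\alpha$-PCA ($P=I$) and projected estimation ($P=\widehat V\widehat V^\top$) together.

**Lemma 2 (Eigenvectors).** *Suppose Assumptions 1–3 and (C1) hold. Let $P$ be any random orthogonal projection with $V^\top PV\to_pI$. Let $\bar U$ and $\bar\Lambda$ contain the leading $k_1$ eigenvectors and eigenvalues of $M=\langle Y_tPY_t^\top\rangle$. Put $\rho=\|\Pi_1\bar U\|$ and $H=(\bar U^\top US_1)^{-1}$. Then $\rho\to_p0$, $\bar\Lambda\to_p\Lambda_1$, $H\to_p\Gamma_1$, and*
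$$
\rho\lesssim\sum_f\|Z_fPV\|+\|\langle W_tPW_t^\top\rangle U\|. \tag{S.2}
$$
*Moreover, $\|\bar U-US_1H\|_F\lesssim\rho$, and the singular values of $S_1H$ are $1+O_p(\rho^2)$.*

*Proof.* We have $\langle G_tV^\top PVG_t^\top\rangle\to_p\Sigma_1$ and
$$
0\preceq\langle W_tPW_t^\top\rangle\preceq\langle W_tW_t^\top\rangle .
$$
The last matrix has norm $o_p(1)$ by Lemma 1. Applying Cauchy–Schwarz to the cross terms gives $\|M-U\Sigma_1U^\top\|=o_p(1)$, so $\bar\Lambda\to_p\Lambda_1$ by Weyl's inequality.

Let $O=U^\top\bar U$. Multiplying $\bar U\bar\Lambda=M\bar U$ by $\Pi_1$ yields
$$
\Pi_1\bar U\bar\Lambda=(\Pi_1MU)O+(\Pi_1M\Pi_1)\Pi_1\bar U .
$$
Both matrices in parentheses have norm $o_p(1)$. Hence $\rho\lesssim\|\Pi_1MU\|=o_p(1)$. Since $\Pi_1Y_t=\Pi_1W_t$,
$$
\Pi_1MU=\Pi_1\langle W_tPVG_t^\top\rangle+\Pi_1\langle W_tPW_t^\top\rangle U .
$$
The entries of $G_t$ are linear combinations of those of $F_t$ with bounded coefficients, so (S.2) follows.

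Next, $O^\top O=I-\bar U^\top\Pi_1\bar U=I+O_p(\rho^2)$ and $S_1H=O^{-\top}$. This gives the singular values. It also gives
$$
\bar U-US_1H=\Pi_1\bar U+UO^{-\top}(O^\top O-I)=O_p(\rho).
$$

Finally, multiplying the eigenvector equation by $U^\top$ gives $\Sigma_1O-O\Lambda_1=o_p(1)$. The eigenvalues are distinct, so the off-diagonal entries of $\Gamma_1^\top O$ are $o_p(1)$. Since $O^\top O\to_pI$, the sign convention forces $O\to_p\Gamma_1$, and thus $H\to_p\Gamma_1$. ∎

Applied to the transposed model with $P=I$, the lemma gives $V^\top\widehat V\widehat V^\top V\to_pI$. It therefore applies with $P=\widehat V\widehat V^\top$, and all four bases $\widehat U,\widehat V,\widetilde U,\widetilde V$ are consistent.

**Lemma 3 (Consistency suffices).** *Suppose Assumptions 1, 3, 4 and 5(a) hold, $\delta_1=\delta_2=1$, and $\sqrt T=o(N)$. Then*
$$
\|\langle w_tw_t^\top\rangle\|+\|Z_f\|_F\lesssim T^{-1/2}. \tag{S.3}
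$$
*Let $\bar U,\bar V$ be any random matrices with $k_1$ and $k_2$ orthonormal columns such that $\|\Pi_1\bar U\|+\|\Pi_2\bar V\|=o_p(1)$. Then $\eta_t=\operatorname{vec}(\bar U^\top W_t\bar V)$ satisfies*
$$
\langle\|\eta_t\|^2\rangle+\|\langle\eta_tx_t^\top\rangle\|+\|\langle\eta_t\varepsilon_{t+h}\rangle\|=o_p(T^{-1/2}).
$$

*Proof.* Here $w_t$ has dimension $N$. By Assumption 4(b), each of the $N^2$ entries of $\langle w_tw_t^\top\rangle$ has variance at most $K/(TN^2)$. The matrix is therefore within $O_p(T^{-1/2})$ of its mean in Frobenius norm. The mean has operator norm at most $K/N$, which proves the first bound in (S.3).

Let $\xi_t$ be either $f_t$ or $\varepsilon_{t+h}$. Assumptions 4(a) and 5(a) give $\mathbb E\langle\xi_tu^\top W_tv\rangle^2\le K/(TN)$ for deterministic unit vectors $u,v$. Sum this first over coordinate vectors and then over the columns of $U$ and $V$. With $B=V\otimes U$, we obtain
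$$
\|\langle\xi_tw_t\rangle\|\lesssim T^{-1/2},\qquad \|B^\top\langle\xi_tw_t\rangle\|\lesssim(TN)^{-1/2}.
$$
The first of these completes (S.3).

By consistency, $\bar V\otimes\bar U=BO+D$ with $\|O\|\le1$ and $\|D\|_F=o_p(1)$. Thus $\eta_t=O^\top B^\top w_t+D^\top w_t$, and
$$
\|\langle\xi_t\eta_t\rangle\|\le\|B^\top\langle\xi_tw_t\rangle\|+\|D\|_F\|\langle\xi_tw_t\rangle\|=o_p(T^{-1/2}).
$$
Likewise, by Lemma 1(i),
$$
\langle\|\eta_t\|^2\rangle\le2\langle\|B^\top w_t\|^2\rangle+2\|D\|_F^2\|\langle w_tw_t^\top\rangle\|
=O_p(N^{-1})+o_p(T^{-1/2}),
$$
and $N^{-1}=o(T^{-1/2})$. ∎

## S.2 $\alpha$-PCA and Projected Estimation

Write $\widehat\rho_1=\|\Pi_1\widehat U\|$ and $\widehat\rho_2=\|\Pi_2\widehat V\|$, and similarly with tildes. By Lemma 2, the left side of each loading bound is at most of the order of the corresponding $\rho_1^2$. Note that (C1) implies $\kappa_i\to0$.

**Proof of Theorem 1.** Inequality (S.2) with $P=I$, Lemma 1(ii,iii) and symmetry give
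$$
\widehat\rho_1^2\lesssim\kappa_1/T+\kappa_2^2,\qquad \widehat\rho_2^2\lesssim\kappa_2/T+\kappa_1^2. \tag{S.4}
$$
This proves (I). For (II), split $\widehat U$ and $\widehat V$ into their components inside and outside the true loading spaces. Applying Lemma 1(i) to $U^\top W_tV$, $W_tV$, $U^\top W_t$ and $W_t$ gives
$$
\|\widehat U^\top W_t\widehat V\|\lesssim N^{-1/2}(1+\sqrt{p_1}\,\widehat\rho_1)(1+\sqrt{p_2}\,\widehat\rho_2).
$$
By (S.4) and (C1), $p_i\widehat\rho_i^2\lesssim1+N\kappa_i^2/T$. Multiplying out and using $N\kappa_1\kappa_2=r$ and (S.1) proves (II). ∎

**Proof of Theorem 2.** We bound the two terms of (S.2) with $P=\widehat V\widehat V^\top$.

*The factor–noise term.* We have $\|Z_fPV\|\le\|Z_fV\|+\|Z_f\|\widehat\rho_2$, and Lemma 1(ii) handles the first summand. Moreover, $Z_f=\zeta/\sqrt{TN}$, where $\zeta=(\zeta_{ij})$. By Assumption 4(c), $\|\mathbb E\zeta\zeta^\top\|\le Kp_2$, and each entry of $\zeta\zeta^\top$ has variance at most $Kp_2$. Thus $\|\zeta\|^2\lesssim p_2+p_1\sqrt{p_2}$, and
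$$
\|Z_f\|^2\widehat\rho_2^2\lesssim\frac{\kappa_2+\sqrt{r\kappa_1}}{T}\Big(\frac{\kappa_2}T+\kappa_1^2\Big)
\lesssim\frac{\kappa_1}T+\frac{\kappa_2^2}{T^2}+\frac{r\kappa_2^2}{T^3}.
$$
The last step uses $r\kappa_1=p_2\kappa_1^2\to0$ and the fact that $\sqrt{r\kappa_1}\,\kappa_2/T^2$ is the geometric mean of the first and third terms on the right.

*The noise term.* Fix a column $u$ of $U$ and define the bilinear map $\Phi(a,b)=\langle(W_ta)(u^\top W_tb)\rangle$. Then $\langle W_tPW_t^\top\rangle u$ is the sum of $\Phi(\widehat v,\widehat v)$ over the columns $\widehat v$ of $\widehat V$. By Lemma 1(i), the deterministic bilinear map $\mathbb E\Phi$ has norm at most $K/N$. The remainder $\Psi=\Phi-\mathbb E\Phi$ satisfies $\Psi(a,b)_i=\sum_{j,m}\Psi_{ijm}a_jb_m$, where
$$
\Psi_{ijm}=\frac1{TN}\sum_{t,l}u_l\,(e_{t,ij}e_{t,lm}-\mathbb Ee_{t,ij}e_{t,lm}).
$$
For a deterministic unit vector $v$, the two families in Assumption 4(b) show that $\sum_m\Psi_{ijm}v_m$ and $\sum_j\Psi_{ijm}v_j$ each have variance at most $K/(TN^2)$. Therefore
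$$
\mathbb E\|\Psi(\cdot,v)\|_F^2+\mathbb E\|\Psi(v,\cdot)\|_F^2\le\frac{K\kappa_1\kappa_2}T,\qquad
\mathbb E\sum_{i,j,m}\Psi_{ijm}^2\le\frac{Kp_1\kappa_2^2}T\le\frac KT .
$$
Write $\widehat v=v_0+\Delta$, where $v_0=VV^\top\widehat v$ and $\|\Delta\|\le\widehat\rho_2$. The vector $v_0$ is a combination of the $k_2$ deterministic columns of $V$, with coefficients bounded by one. From $\Psi(\widehat v,\widehat v)=\Psi(\widehat v,v_0)+\Psi(v_0,\Delta)+\Psi(\Delta,\Delta)$ and (S.4), we get
$$
\|\Phi(\widehat v,\widehat v)\|^2\lesssim\frac1{N^2}+\frac{\kappa_1\kappa_2}T+\frac{\widehat\rho_2^4}T
\lesssim\frac1{N^2}+\frac{\kappa_1}T+\frac{\kappa_2^2}{T^3}.
$$
This proves (I). If $r=O(T)$, the bound just obtained and (C1) give $p_i\widetilde\rho_i^2\lesssim1+N\kappa_i^2/T$. Part (II) then follows exactly as in Theorem 1. ∎

## S.3 Screening Consistency

We use the following consequence of Theorem 1 and Remark 1 of Merlevède, Peligrad and Rio (2011). For a centered sequence satisfying Assumption 5(c), there is $c_1>0$, depending only on the constants in that assumption, such that
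$$
\Pr\Big(\Big|\sum_{t=1}^Tz_t\Big|\ge x\Big)\le T\exp(-c_1x^{\gamma_s})+2\exp(-c_1x^2/T),\qquad T\ge4,\ x>1. \tag{S.5}
$$

**Proof of Theorem 3.** By Assumption 5(a), $\mathbb E(y_{t+h}X_{t,ij})=\mu_{ij}$, which vanishes outside $\mathcal I_R\times\mathcal I_C$. Put $\ell=\log(p_1p_2)$. The growth condition gives $\ell+\log T=O((T\ell)^{\gamma_s/2})$. For $x=A\sqrt{T\ell}$ with a large constant $A$, the right side of (S.5) is thus at most $3e^{-2\ell}$. By a union bound, with probability at least $1-3e^{-\ell}$,
$$
\max_{i,j}\big|\widehat s_{ij}-|\mu_{ij}|\big|\le\omega:=A\sqrt{\ell/T}.
$$
We have $\omega=o(\tau_R)$. We also have $\omega=o(\tau_C)$, because $\log(d_1p_2)\ge\delta_1\ell$.

On this event, for large $T,p_1,p_2$, inactive rows score at most $\omega<\tau_R$, while active rows score at least $c_0|\mathcal I_C|/p_2-\omega>\tau_R$. Hence $\widehat{\mathcal I}_R=\mathcal I_R$. Inactive columns then score at most $\omega<\tau_C$, while active columns score at least $c_0-\omega>\tau_C$. ∎

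**Reduction to the true block.** Restricting (1) to $\mathcal I_R\times\mathcal I_C$ gives a model of the same form, with dimensions $|\mathcal I_R|,|\mathcal I_C|$ and $\delta_1=\delta_2=1$. It inherits Assumptions 1–4, since covariance sums only lose terms and unit vectors can be padded with zeros. In this model $\kappa_1=1/|\mathcal I_C|$, $\kappa_2=1/|\mathcal I_R|$ and $r=1$, so (C1) holds automatically.

By Theorem 3, every post-screening statistic equals its true-block version with probability tending to one. In Sections S.4 and S.5 we therefore work with the true block and drop the superscript "scr".

## S.4 Post-Screening Estimation

**Proof of Corollary 1.** Parts (I) and (II) are Theorem 2 for the true block.

For (III), let $P$ project onto the leading $q$ eigenvectors of $\langle X_t^\top X_t\rangle$, where $k_2\le q\le k_{\max}$. Then $P\succeq\widehat V\widehat V^\top$, so Lemma 2 applies and the first $k_1$ eigenvalues of $M$ have positive limits. By the min–max principle and Lemma 1,
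$$
\lambda_{k_1+1}(M)\le\|\Pi_1M\Pi_1\|\le\|\langle W_tW_t^\top\rangle\|\lesssim a_R\to0.
$$
The ratio thus diverges at $j=k_1$ and is $O_p(1)$ at every other $j$. By symmetry and induction, each of the finitely many updates is correct with probability tending to one. ∎

## S.5 Factor-Augmented Matrix Regression

**Proof of Theorem 4(I).** Let $H=\widetilde H_C\otimes\widetilde H_R$, $\theta_T=b_T\otimes a_T$ and $\widetilde x_t=\operatorname{vec}(\widetilde F_t)$. By (S.1), with $\eta_t=\operatorname{vec}(\widetilde U^\top W_t\widetilde V)$,
$$
\widetilde x_t=H^{-1}x_t+\eta_t,\qquad y_{t+h}=\widetilde x_t^\top\theta_T+\varepsilon_{t+h}-\eta_t^\top\theta_T .
$$
Lemma 2 shows that $H\to_p\Gamma$ and that Lemma 3 applies. Hence $\widehat Q=\langle\widetilde x_t\widetilde x_t^\top\rangle\to_pQ=\Gamma^\top\Sigma_F\Gamma$, and the normal equations give
$$
\widehat Q(\widehat\theta-\theta_T)=\big\langle(H^{-1}x_t+\eta_t)(\varepsilon_{t+h}-\eta_t^\top\theta_T)\big\rangle
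=\Gamma^\top\langle x_t\varepsilon_{t+h}\rangle+o_p(T^{-1/2}). \tag{S.6}
$$
Assumption 6 and Slutsky's theorem finish the proof. ∎

**Proof of Theorem 4(II).** We first check that $a_T$ has almost unit length. For any unit vector $u$, summing over the columns $\widehat v$ of $\widehat V$,
$$
u^\top\langle W_t\widehat V\widehat V^\top W_t^\top\rangle u
=\sum_{\widehat v}(\widehat v\otimes u)^\top\langle w_tw_t^\top\rangle(\widehat v\otimes u)\le k_2\|\langle w_tw_t^\top\rangle\|.
$$
Thus (S.2) and (S.3) give $\|\Pi_1\widetilde U\|\lesssim T^{-1/2}$. Since now $S_1=I$, the last assertion of Lemma 2 yields $\|a_T\|=1+O_p(T^{-1})$.

Up to an additive constant, the bilinear loss is
$$
(\widehat\theta-\beta\otimes\alpha)^\top\widehat Q\,(\widehat\theta-\beta\otimes\alpha).
$$
When $\widehat Q\succ0$ it has a minimizer, because the matrices of rank at most one form a closed set. Comparing the minimizer with $(a_T,b_T)$ and using part (I), we obtain
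$$
\widehat\alpha\widehat\beta^\top-a_Tb_T^\top=O_p(T^{-1/2}).
$$
Here $a_T\to_pa=\Gamma_1^\top\alpha_0$ and $b_T\to_pb=\Gamma_2^\top\beta_0\neq0$. Right multiplication by $b_T/\|b_T\|^2$ gives $a_T=s\widehat\alpha+O_p(T^{-1/2})$ for a scalar $s$. Taking norms gives $|s|=1+O_p(T^{-1/2})$. Since $a_1>0$ and $\widehat\alpha_1\ge0$, we have $s>0$ with probability tending to one. Hence $\widehat\alpha-a_T=O_p(T^{-1/2})$, and left multiplication by $\widehat\alpha^\top$ gives $\widehat\beta-b_T=O_p(T^{-1/2})$.

Stack these two differences into a vector $\xi$. Let $J=(b\otimes I_{k_1},\ I_{k_2}\otimes a)$ be the derivative of $(\alpha,\beta)\mapsto\beta\otimes\alpha$ at $(a,b)$. Then $\Gamma J=L$ and $\widehat\beta\otimes\widehat\alpha-\theta_T=J\xi+o_p(T^{-1/2})$. Normalizing a pair does not change its loss, so the unconstrained first-order condition holds:
$$
(J+o_p(1))^\top\widehat Q\,(\widehat\theta-\widehat\beta\otimes\widehat\alpha)=0 .
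$$
Together with (S.6), this gives
$$
L^\top\Sigma_FL\,\xi=L^\top\langle x_t\varepsilon_{t+h}\rangle+o_p(T^{-1/2}).
$$
Also $(\widehat\alpha+a_T)^\top(\widehat\alpha-a_T)=1-\|a_T\|^2=O_p(T^{-1})$, so $\gamma_0^\top\xi=o_p(T^{-1/2})$. We may therefore replace $L^\top\Sigma_FL$ by $\Theta_0$ in the last display.

It remains to check that $\Theta_0$ is invertible. If $\Theta_0(u^\top,v^\top)^\top=0$, then $ub^\top+av^\top=0$ and $a^\top u=0$. Left multiplication by $a^\top$ gives $v=0$, and then $u=0$. Assumption 6 now yields the stated limit. ∎

**Proof of Theorem 4(III).** Following Yu et al. (2022), HGT use the rotation
$$
H_R^\star=\frac1{d_1d_2^2}\big\langle F_tC^\top\widehat C\widehat C^\top CF_t^\top\big\rangle R^\top\widetilde R\,\widetilde\Lambda^{-1},
\qquad \widetilde\Lambda=\widetilde U^\top\widetilde M_R\widetilde U, \tag{S.7}
$$
and its column analogue. Put $A_t=\widetilde H_R^{-1}F_t\widehat H_C^{-\top}$ and $B_t=\widetilde U^\top W_t\widehat V$. By the definitions,
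$$
H_R^\star=\widetilde H_R\langle A_tA_t^\top\rangle\widetilde\Lambda^{-1},\qquad
\widetilde\Lambda=\langle(A_t+B_t)(A_t+B_t)^\top\rangle .
$$
Lemma 3, applied to the pair $(\widetilde U,\widehat V)$, gives $\widetilde\Lambda=\langle A_tA_t^\top\rangle+o_p(T^{-1/2})$. Since $\widetilde\Lambda\to_p\Lambda_1$, it follows that $H_R^\star=\widetilde H_R+o_p(T^{-1/2})$. The same holds for the column rotation, so neither limit changes. ∎

## References

Bai, J., and Ng, S. (2006), "Confidence Intervals for Diffusion Index Forecasts and Inference for Factor-Augmented Regressions," *Econometrica*, 74, 1133–1150.

Bai, J., and Ng, S. (2020), "Simpler Proofs for Approximate Factor Models of Large Dimensions," arXiv:2008.00254.

Cai, X., Kong, X., Wu, X., and Zhao, P. (2025), "Matrix-Factor-Augmented Regression," *Journal of Business & Economic Statistics*, 43, 1145–1157.

Chen, E. Y., and Fan, J. (2023), "Statistical Inference for High-Dimensional Matrix-Variate Factor Models," *Journal of the American Statistical Association*, 118, 1038–1055.

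Chen, R., Xiao, H., and Yang, D. (2021), "Autoregressive Models for Matrix-Valued Time Series," *Journal of Econometrics*, 222, 539–560.

Davis, C., and Kahan, W. M. (1970), "The Rotation of Eigenvectors by a Perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Fan, J., and Liao, Y. (2022), "Learning Latent Factors from Diversified Projections and Its Applications to Over-Estimated and Weak Factors," *Journal of the American Statistical Association*, 117, 909–924.

Hou, W., Gao, Z., and Tsay, R. S. (2026), "Supervised Factor-Augmented Matrix Regression with Weak Factors," arXiv:2611.08941.

Ma, Z., Zhao, Q., Zhang, R., and Gao, Z. (2025), "High-Dimensional Matrix-Variate Diffusion Index Models for Time Series Forecasting," arXiv:2508.04259.

Merlevède, F., Peligrad, M., and Rio, E. (2011), "A Bernstein Type Inequality and Moderate Deviations for Weakly Dependent Sequences," *Probability Theory and Related Fields*, 151, 435–474.

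Shapiro, A. (1986), "Asymptotic Theory of Overparameterized Structural Models," *Journal of the American Statistical Association*, 81, 142–149.

Yu, L., He, Y., Kong, X., and Zhang, X. (2022), "Projected Estimation for Large-Dimensional Matrix Factor Models," *Journal of Econometrics*, 229, 201–217.
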